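# Largest-Improvement Scanning: Polynomial Without Subtree Disassembly, Exponential With It

Claude

*Autonomous unpublished manuscript*

The robust Dijkstra algorithm (RD) of Cherkassky, Georgiadis, Goldberg, Tarjan, and Werneck combines three devices: it scans the vertex whose potential has improved the most, it disassembles subtrees, and it works in passes. We ask what happens when the passes are dropped and only first scans keep their priority. The selection rule alone is strongly polynomial: on a graph with $n$ vertices, $m$ arcs, and real lengths, it scans each vertex $O(m\log n)$ times. Adding subtree disassembly makes it exponential, under every tie-breaking rule, even for shortest paths in acyclic graphs of bounded degree with one negative arc. A threshold test before each disassembly restores the polynomial bound. We also show that one negative arc can force RD itself, with exact keys, to take $\Omega(nm)$ time.

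Key Words and Phrases: Shortest paths, feasibility, subtree disassembly, worst-case analysis

## 1. INTRODUCTION

Given a directed graph with arc lengths, the feasibility problem asks for a negative cycle or for potentials that make all reduced costs nonnegative. It is usually solved as a single-source shortest-path problem. Almost-linear time is now achievable for real lengths [Hair et al. 2026], but the codes favored by experimental studies are scanning algorithms descended from the method of Ford [1956].

Most of these codes use *subtree disassembly* [Tarjan 1981]. When the potential of a vertex improves, its descendants are known to be inexact, so their pending scans are canceled. This detects negative cycles at constant amortized cost and usually saves scans [Cherkassky and Goldberg 1999]. It also preserves the $O(nm)$ bound of algorithms that work in passes.

In the study of Cherkassky et al. [2009], the algorithm with the fewest scans overall, and the most robust on incremental problems, is their *robust Dijkstra* (RD). It gives priority to the vertex whose potential has fallen the most since its last scan. The analysis of RD makes no use of this rule and relies only on the passes. Since a pass can force the algorithm to postpone its best candidate, it is natural to ask whether the passes are needed. The answer depends on subtree disassembly.

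Our first result is that the selection rule alone needs no passes after the first. It scans each vertex $O(m\log n)$ times, for real lengths and with or without negative cycles (Theorem 1). On sparse graphs this is tight up to the logarithm.

Our second and main result is that the same rule with subtree disassembly can perform $2^{\Omega(n)}$ scans (Theorem 2). Thus, canceling only scans of provably inexact vertices can turn a strongly polynomial algorithm into an exponential one. We know of no earlier example of this effect. It arises because a tiny improvement can cancel a large one, and it disappears if subtrees are disassembled only when the key of their root is large enough.

Finally, we show that RD itself can take $\Omega(n)$ passes and $\Omega(nm)$ time with a single negative arc (Theorem 3). The worst-case family of Cherkassky et al. has $\Theta(n)$ negative arcs, its analysis assumes a tie-breaking rule, and for the heap-based code the evidence is experimental. Our bound holds for every tie-breaking rule. It shows that the passes of RD cannot be bounded in terms of the number of negative arcs, unlike the iterations of their arc-fixing algorithm or of the hybrid of Dinitz and Itzhak [2017].

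Exponential examples are known for selection by smallest potential [Johnson 1973] and for Pape's algorithm [Kershenbaum 1981]. In those examples the selection rule is at fault. Selection by largest improvement is a form of prioritized sweeping [Moore and Atkeson 1993] and amounts to relaxing a most negative arc. For integer lengths, the usual geometric improvement argument [Ahuja et al. 1993] gives it a weakly polynomial bound.

The closest strongly polynomial results concern Dantzig's simplex rule, which moves a whole subtree at each step. Orlin [1985] proved a bound of $O(mn^2\log n)$ pivots, which Hansen et al. [2014] improved to $O(mn\log n)$. Our upper bound borrows their idea of trading the progress made against the number of arcs eliminated. The additional step is to recover a tree of tight arcs in an algorithm that does not maintain one.

Section 2 fixes notation and Section 3 describes the algorithms. Section 4 proves the upper bound, Section 5 constructs the worst-case instances, and Section 6 concludes.

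## 2. DEFINITIONS AND NOTATION

The input is a simple directed graph $G=(V,E)$ with $n$ vertices, $m$ arcs, and a length function $\ell$. A root $s$ has no incoming arcs and reaches every vertex. For the feasibility problem, $s$ is an added vertex with a zero-length arc to each of the others. The *reduced cost* of an arc under a potential function $d$ is $\ell_d(u,w)=\ell(u,w)+d(u)-d(w)$. Logarithms are binary.

Each vertex $v$ has a potential $d(v)$, a parent $p(v)$, and a status: *unreached*, *labeled*, or *scanned*. Initially $s$ is labeled with $d(s)=0$, and all other vertices are unreached with infinite potential.

A *scan* of a labeled vertex $u$ marks it as scanned and *offers* $d(u)+\ell(u,w)$ to the head $w$ of each outgoing arc. If the offer is smaller than $d(w)$, it is *accepted*: $d(w)$ is set to it, $p(w)$ is set to $u$, and $w$ becomes labeled.

We write $q(v)$ for the potential that $v$ had at its last scan. The *key* of $v$ is $q(v)-d(v)$, and the *rank* of a positive key $\kappa$ is $\lfloor\log\kappa\rfloor$. A *rescan* is any scan of a vertex other than its first.

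## 3. ALGORITHMS

### 3.1 LI

The *largest-improvement algorithm* (LI) selects vertices as follows. If some labeled vertex has never been scanned, it takes such a vertex of smallest potential. Otherwise it takes any labeled vertex whose key has maximum rank. It stops when no vertex is labeled.

The rule for first scans is the one RD follows in its first pass. The rule for rescans covers exact maximum keys, as in the heap-based code of Cherkassky et al., and the power-of-two buckets of their other code. Unless stated otherwise, our results hold for all choices the rule leaves open and all orders of the adjacency lists.

To detect negative cycles, LI searches the graph of parent pointers for a cycle after every $n$ scans [Cherkassky and Goldberg 1999].

### 3.2 LID and RD

Call $v$ a *child* of $p(v)$ as long as $v$ is not unreached. Suppose $w$ accepts an offer from $u$ and its potential falls by $\delta$. Subtree disassembly reports a negative cycle if $u$ is a descendant of $w$. Otherwise it *removes* the proper descendants of $w$, that is, marks them as unreached. In the version *with updates*, defined for integer lengths, it also lowers their potentials by $\delta-1$ [Cherkassky et al. 2009]. All our results hold for both versions.

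LID is LI with subtree disassembly at every accepted offer. RD is LID with passes: a vertex already scanned in the current pass may not be selected, and a new pass begins when no labeled vertex may be selected.

LEMMA 1. *In LID and RD, the arc from a vertex to any of its children has zero reduced cost under $d$. Suppose $d(w)$ falls to $z$ and this removes a vertex $v$ whose tree path from $w$ has length $\lambda$. Then $d(v)>z+\lambda$ both before and after the removal.*

PROOF. An arc has zero reduced cost when its offer is accepted, and a vertex loses its children whenever its potential changes. Hence $d(v)=z+\lambda+\delta$ before the removal. An update lowers this to $z+\lambda+1$. □

### 3.3 LIG

The *guarded* algorithm, LIG, lies between LI and LID. Let $\theta=2^r$, where $r$ is the lowest rank of any rescan so far, including the one in progress. Before the first rescan, $\theta=\infty$. When $w$ accepts an offer, LIG disassembles its subtree only if $w$ has been scanned before and its new key is at least $\theta$. In all other respects it is LI. Removed vertices keep their parent pointers for the periodic cycle search.

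## 4. A POLYNOMIAL BOUND

This section treats LI and LIG together. Neither removes a vertex before the first rescan, so both begin by scanning every vertex once. From then on, the following hold between scans:

1. $d(w)\le q(u)+\ell(u,w)$ for every arc $(u,w)$.
2. $d(w)=q(p(w))+\ell(p(w),w)$ for every $w\ne s$ that is not unreached.
3. $d(w)\ge d(p(w))+\ell(p(w),w)$ for every $w\ne s$.

Property (1) holds because potentials never rise. Property (2) holds because a rescan of a vertex relabels its children. During a scan of $u$, it can fail only for children of $u$. Property (3) survives updates because the parent of a removed vertex falls at least as far as the vertex does.

By (3), an accepted offer that closes a cycle of parent pointers closes a negative cycle. By (1) and (2), the key of a labeled vertex $w$ is $-\min_u\ell_q(u,w)$, so LI with exact keys always relaxes a most negative arc under $q$.

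A *phase* begins with the first rescan and with each rescan whose rank is lower than that of all earlier rescans. Let $\Delta_j/2$ be the value of $\theta$ in phase $j$. The numbers $\Delta_j$ are distinct powers of two, and every rescan in phase $j$ has key at least $\Delta_j/2$.

LEMMA 2. *If, after a rescan, no labeled vertex has key at least $\theta$, then no vertex is unreached.*

PROOF. Only LIG needs an argument. By induction over the phases, any unreached vertex was last removed in the current phase. Suppose there is one. Among the unreached vertices, consider those whose last removal is the most recent. Say it happened when $d(w)$ fell by $\delta$. Among these vertices choose $v$ nearest to $w$, and let $w=v_0,\dots,v_h=v$ be the tree path at that time. Then none of $v_0,\dots,v_{h-1}$ is now unreached, so all of them now have keys below $\theta$.

We claim that each of them has been rescanned since the removal. This holds for $v_0$, whose key was at least $\theta$. If $v_{i-1}$ has been rescanned, then $q(v_{i-1})$ has fallen by at least $\theta$. By (1) and (2), so has $d(v_i)$. For $i<h$ the key of $v_i$ is below $\theta$, so $v_i$ has been rescanned too.

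By (2), the rescan of $v_{h-1}$ offered $v$ less than its old potential. Without updates, $v$ accepted this offer. With updates, $v_{h-1}$ was rescanned at least $\delta$ below its old potential: either it is $w$, or it was lowered by $\delta-1$ and then relabeled. Since $v$ was lowered by only $\delta-1$, it again accepted. This contradicts the fact that $v$ has been unreached since that removal. □

Let $q_j$ denote $q$ just before phase $j$.

LEMMA 3. *Every arc $e$ has $\ell_{q_j}(e)>-\Delta_j$. Moreover, there is a spanning tree $T_j$, directed away from $s$, on which $\ell_{q_j}$ is zero.*

PROOF. Just before phase $j$, no vertex is unreached and all keys are below $\Delta_j$. The first claim follows from (1).

For $w\ne s$, let $u$ be the parent that $w$ had at its last scan, and put $(u,w)$ in $T_j$. By (2), this arc had zero reduced cost under $q$ right after that scan. Every rescan before phase $j$ had key at least $\Delta_j$. If $u$ had been rescanned since the last scan of $w$, then by (1) the key of $w$ would be at least $\Delta_j$, which it is not. So the arc still has zero reduced cost. The times of the last scans increase along the chosen arcs, so these arcs form a tree. □

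LEMMA 4. *Let $j<J$ be phases, and let $c=\ell_{q_J}$. Every $e\in T_j$ has $|c(e)|<n\Delta_j$, and the number of scans of any vertex in phase $j$ is at most*
$$2\sum_{e\in T_j}\min\{1,\,|c(e)|/\Delta_j\}.$$

PROOF. Let $f=q_j-q_J$. Then $f\ge0$ and $f(s)=0$. By Lemma 3, arcs $(u,w)$ of $T_J$ satisfy $f(w)-f(u)<\Delta_j$, and arcs $(u,w)$ of $T_j$ satisfy $f(w)-f(u)=c(u,w)$.

Let $0=f_0<\dots<f_h$ be the distinct values of $f$. Each gap between consecutive values is crossed upward by an arc of $T_J$, so it is shorter than $\Delta_j$. Hence $f_h<n\Delta_j$, which gives the first claim.

Give each pair of values $a,b$ the weight $\min\{\Delta_j,|a-b|\}$. This is a nondecreasing function of distance on the line, so the consecutive pairs form a minimum spanning tree, of weight $f_h$. The arcs of $T_j$ also connect all the values. Therefore
$$f_h\le\sum_{e\in T_j}\min\{\Delta_j,|c(e)|\}.$$
During phase $j$, each $q(v)$ falls by at most $f_h$, and each scan of $v$ lowers it by at least $\Delta_j/2$. □

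THEOREM 1. *LI and LIG find shortest paths or a negative cycle after scanning each vertex at most $2m(\log n+3)+3n+1$ times. The lengths may be arbitrary reals, except that updates require integers.*

PROOF. Let $J$ be any phase that begins, and sum the bound of Lemma 4 over $j<J$. Fix an arc $e$. The terms $\min\{1,|c(e)|/\Delta_j\}$ with $\Delta_j\ge|c(e)|$ add up to at most 2. Each other term for $e$ has $|c(e)|/n<\Delta_j<|c(e)|$, so there are at most $\log n+1$ of them. Thus each vertex is rescanned at most $2m(\log n+3)$ times before phase $J$. In particular, there are finitely many phases.

Consider the first moment, if any, at which a vertex $v$ has been rescanned $2n$ times within one phase $J$. From then on $d(v)\le q_J(v)-n\Delta_J$. By Lemma 3, this is less than the length of every simple path from $s$ to $v$. By (3), the parent pointers from $v$ can never again lead to $s$. They lead to a cycle, which is found within $n$ more scans. The stated bound follows whether or not this moment occurs.

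If the algorithm stops with no labeled vertex, then all vertices are scanned, by Lemma 2. Hence $d=q$. By (1) these potentials are feasible, and by (2) the parent arcs form a shortest-path tree. □

For $m=O(n)$, the total of $O(n^2\log n)$ scans is nearly attained by LI. Take vertices $v_1,\dots,v_k$ with $\ell(s,v_i)=k-i$ and $\ell(v_i,v_{i+1})=-1-2^i$. After the first scans, $v_{i+1}$ has key $2^i$. LI then rescans $v_{i+1},\dots,v_k$ for $i=k-1,\dots,1$, a total of $k(k-1)/2$ rescans.

## 5. WORST-CASE INSTANCES

Both of our families use a path of vertices $g^1,g^2,\dots$ joined by zero-length arcs, where each $g^j$ also has an arc to a vertex $y^j$. The path is scanned first, which labels the vertices $y^j$. Before they are scanned, $g^1$ improves and removes them. That improvement later travels along the path and releases them one at a time.

### 5.1 The Starter

One gadget starts both families and contains their only negative arc. It is given a path as above, a set $Z$ of vertices, and integers $D>K\ge1$ with $D\ge3$. It adds the root $s$, three vertices $a,b,c$, and these arcs:

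| Arc | Length |
|---|---|
| $(s,v)$ for $v\in Z\cup\{c\}$ | $0$ |
| $(s,a)$ | $1$ |
| $(s,g^1)$ | $2$ |
| $(a,b)$ | $-2D-1$ |
| $(b,c)$ | $0$ |
| $(b,g^1)$ | $D+K$ |
| $(c,g^1)$ | $D$ |

In both families the following conditions hold. All other arcs are nonnegative, and no other arc enters the path. Every vertex except $a$, $b$, and the $g^j$ is reachable from $s$ by zero-length arcs. The set $Z$ contains the $y^j$ and their successors, and each arc $(g^j,y^j)$ is shorter than $D-K$.

LID and RD then start as follows. They scan all vertices reachable by zero-length arcs, each at potential 0. At this point $c$ and the $y^j$ have no children. Next they scan $a$ and $b$, which labels $c$ with key $2D$. Then they scan the path at potential $-D+K$, which labels each $y^j$ with a key below $D$.

Every vertex has now been scanned once, and RD begins its second pass. The next scan is that of $c$. It labels $g^1$ with potential $-D$ and key $K$, and removes the other $g^j$ and all the $y^j$. No other vertex is labeled.

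### 5.2 LID

Fix $k\ge1$. For $1\le i\le k+1$, let $K_i=16^{2k+1-i}$. Let $D_{k+1}=4K_{k+1}$, and $D_i=4K_i+2D_{i+1}$ for $i\le k$. By downward induction, $4K_i\le D_i\le5K_i$. In particular,
$$2D_{i+1}<K_i\qquad\text{and}\qquad 4^k<K_{k+1}.$$

The network BAD-LID($k$) has levels $1,\dots,k+1$. Level $i$ has four *ports* $x_i^1,\dots,x_i^4$. A *driver for level $i$ with offset $\lambda$* consists of eight vertices $g^1,\dots,g^4,y^1,\dots,y^4$, the zero-length arcs $(g^j,g^{j+1})$ and $(g^j,y^j)$, and the arcs $(y^j,x_i^j)$ of length $\lambda$. No other arcs leave these vertices.

Level $k+1$ has only its ports. To describe a level $i\le k$, we drop the index $i$ and use a prime for $i+1$. Besides its ports, the level contains two vertices $h_1,h_2$ and two drivers for level $i+1$. Driver $r$ has vertices $g_r^j,y_r^j$. Driver 1 has offset $D'$, and driver 2 has offset 0. Let $\tau_1=4^i$ and $\tau_2=4^i/2$. The remaining arcs are, for $r\in\{1,2\}$ and $1\le j\le4$:

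| Arc | Length |
|---|---|
| $(x^1,x'^j)$ | $2D'$ |
| $(x^1,y_r^j)$ | $2D'+1$ |
| $(x^2,g_r^1)$ | $K'$ |
| $(x^3,h_r)$ | $\tau_r$ |
| $(x^4,h_r)$ and $(h_r,g_r^1)$ | $0$ |

Finally, add one driver for level 1, with offset 0, and attach the starter to it with $D=D_1$ and $K=K_1$. The set $Z$ consists of this driver's vertices $y^j$ and the ports of level 1. The network is acyclic and has bounded degree, with $n=22k+16$ and $m=42k+26$.

Let $U_i$ be the set of vertices in levels $i,\dots,k+1$. No arc leaves $U_i$, all arcs inside it are nonnegative, and all its vertices are reachable from the ports of level $i$ by zero-length arcs. We say that $U_i$ *rests at $z$* if all its vertices have status scanned and potential $z$.

Suppose $U_i$ rests at $z$. Consider a driver for level $i$ with offset $\lambda$, and let $t=z-D_i-\lambda$. The driver is *ready* if:

- $g^1$ is labeled with potential $t$;
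- its other seven vertices are unreached, with potentials above $t$;
- $q(g^j)=t+K_i$ and $q(y^j)\ge t+2K_i$ for all $j$.

LEMMA 5. *Suppose every vertex has been scanned at least once, $U_i$ rests at $z$, and a driver for level $i$ is ready. Suppose also that every labeled vertex outside this driver has key at most $4^{i-1}$. Then, scanning and changing only the driver and $U_i$, LID reaches a state in which the driver's vertices are scanned with potential $t$ and $U_i$ rests at $z-D_i$. On the way, it scans $x_{k+1}^1$ at least $2^{k+1-i}$ times.*

PROOF. We use downward induction on $i$. Let $z^*=z-D$.

The first scan is that of $g^1$, whose key is $K$. In general, a scan of $g^j$ labels $y^j$ with key at least $2K$ and, if $j<4$, labels $g^{j+1}$ with key $K$. Suppose all other labeled vertices have keys below $K$. Then $y^j$ is scanned next. It labels $x^j$ with potential $z^*$ and key $D\ge4K$, so $x^j$ is scanned after it.

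For $i=k+1$ the ports have no outgoing arcs, and the lemma follows.

Let $i\le k$. *Stage $j$* consists of these three scans and the following scans in $U_i$ that have key at least $2K$. We will see that after each stage all labeled vertices of $U_i$ have keys below $K$. Since $K$ is a power of two, the four stages run in order.

By Lemma 1, the ports $x^1,x^2,x^3$ have no children when they become labeled, because their outgoing arcs have positive length.

*Stage 1.* Let $z^\circ=z^*+2D'=z-4K$. The scan of $x^1$ offers $z^\circ$ to the ports $x'^j$ and $z^\circ+1$ to the eight vertices $y_r^j$. All these offers are accepted. In particular, a port that has just been removed as a child of some $y_r^j$ accepts by Lemma 1. All twelve vertices become labeled children of $x^1$.

In the rest of this stage, every offer is at least $z^\circ$. By Lemma 1, a vertex of $U_{i+1}$ with potential $z^\circ$ is never removed, and a removed vertex accepts an offer of $z^\circ$. Suppose some vertex of $U_{i+1}$ has not yet been scanned at potential $z^\circ$. On a zero-length path to it from a port $x'^j$, the first such vertex is labeled with potential $z^\circ$ and key $4K$. All labeled vertices other than those of $U_{i+1}$ at potential $z^\circ$ have smaller keys, and hence smaller ranks. So the scans continue in $U_{i+1}$, at potential $z^\circ$, until $U_{i+1}$ rests at $z^\circ$.

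The vertices $y_r^j$, whose keys are $4K-1$, are scanned next. Their offers are rejected, so they have no children. No vertex of $U_i$ remains labeled.

*Stage 2.* The scan of $x^2$ labels $g_1^1$ and $g_2^1$ with potential $z^*+K'$. By Lemma 1, the remaining vertices $g_r^j$ accept this potential in turn. All eight are scanned, with key $D-K'\ge2K$. Each $y_r^j$ becomes a labeled child of $g_r^j$, with key $2D'+1-K'<K$. These are the only labeled vertices of $U_i$.

*Stage 3.* The scan of $x^3$ labels each $h_r$, which now has no children, with potential $z^*+\tau_r$ and key $D-\tau_r\ge2K$. Both are scanned. Since $\tau_r<K'$, the vertex $g_r^1$ falls to $z^*+\tau_r$, and the other seven vertices of driver $r$ are removed. The only labeled vertices of $U_i$ are now $g_1^1$ and $g_2^1$, with keys below $K'$.

*Stage 4.* The former children $h_1,h_2$ of $x^4$ now belong to $x^3$, so labeling $x^4$ removes nothing. Its scan lowers each $h_r$ to $z^*$ and removes $g_r^1$. The only labeled vertices of $U_i$ are now $h_1$ and $h_2$, with keys $4^i$ and $4^i/2$.

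Stages 2–4 did not affect $U_{i+1}$, which still rests at $z^*+2D'$. All vertices of drivers 1 and 2 are unreached, with potentials above $z^*$ by Lemma 1. Moreover,
$$q(g_r^j)=z^*+K'\qquad\text{and}\qquad q(y_r^j)=z^*+2D'+1\ge z^*+2K'.$$

The next scan is that of $h_1$. It labels $g_1^1$ with potential $z^*$. Since driver 1 has offset $D'$, it is now ready, and all other labeled vertices have keys at most $4^i$. By induction, $U_{i+1}$ comes to rest at $z^*+D'$.

Now $h_2$ has the key of highest rank. Its scan makes driver 2 ready. By induction again, $U_{i+1}$ comes to rest at $z^*$. All vertices of level $i$ are scanned with potential $z^*$ as well, so $U_i$ rests at $z^*$. Each of the two applications of the induction hypothesis scans $x_{k+1}^1$ at least $2^{k-i}$ times. □

THEOREM 2. *BAD-LID($k$) is an acyclic shortest-path instance of bounded degree, with exactly one negative arc and integer lengths of $O(n)$ bits. Every execution of LID on it, with or without updates, performs at least $2^{(n-16)/22}$ scans. Every execution of LI or LIG on it performs $O(n^2\log n)$ scans.*

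PROOF. After the starter, $U_1$ rests at 0. The driver for level 1 has $t=-D_1$, $q(g^j)=t+K_1$, and $q(y^j)=0\ge t+2K_1$. By Lemma 1 it is ready, and no vertex outside it is labeled. Lemma 5 gives at least $2^k$ scans. The last claim follows from Theorem 1. □

### 5.3 RD

Passes prevent this doubling, but the same mechanism can consume one pass per level. Fix $k\ge2$, and now let $K_i=2k-i$.

The network LONG-RD($k$) has vertices $g_i^1,g_i^2,y_i^1,y_i^2$ for each level $0\le i\le k$. It also contains an arbitrary acyclic graph $H$ on $k$ vertices, with zero-length arcs, in which a vertex $h$ reaches all others. The other arcs are:

| Arc | Length | Range |
|---|---|---|
| $(g_i^1,g_i^2)$ | $0$ | $i\le k$ |
| $(g_i^j,y_i^j)$, $j=1,2$ | $2$ | $i\le k$ |
| $(y_i^1,g_{i+1}^1)$ | $K_{i+1}$ | $i<k$ |
| $(y_i^2,g_{i+1}^1)$ | $0$ | $i<k$ |
| $(y_i^1,h)$ | $2K_i-i-1$ | $i<k$ |

Attach the starter to level 0, with $K=K_0$ and $D=2K_0+2$. The set $Z$ consists of all the vertices above except $g_0^1$ and $g_0^2$. Then $n=5k+8$, and the choice of $H$ gives any density from $m=\Theta(n)$ to $m=\Theta(n^2)$.

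THEOREM 3. *LONG-RD($k$) is an acyclic shortest-path instance with exactly one negative arc and integer lengths of absolute value $O(n)$. If RD selects exact maximum keys, then under every tie-breaking rule it performs $\Omega(n)$ passes and examines $\Omega(nm)$ arcs.*

PROOF. Consider the following state, for $0\le i\le k$:

- The only labeled vertex is $g_i^1$. It has fallen to $-2K_i-2$, which removed $g_i^2$, $y_i^1$, and $y_i^2$.
- $q(g_i^j)=-K_i-2$ and $q(y_i^j)=0$ for $j=1,2$.
- The vertices of later levels are scanned, have potential 0, and have no children. Those of $H$ are scanned and have potential $-i$.
- No vertex of $H$ or of levels $i,\dots,k$ has been scanned in the current pass.

The starter produces this state for $i=0$. Suppose it holds for some $i<k$.

RD scans $g_i^1$. By Lemma 1, this labels $y_i^1$ with key $2K_i$ and $g_i^2$ with key $K_i$. The scan of $y_i^1$ labels $g_{i+1}^1$ with key $K_i+1$ and $h$ with key 1. So $g_{i+1}^1$ and $g_{i+1}^2$ are scanned next, at potential $-K_i-1=-K_{i+1}-2$. They label $y_{i+1}^1$ and $y_{i+1}^2$ with key $K_i-1$.

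Now $g_i^2$ has the largest key. It is scanned, followed by $y_i^2$. This lowers $g_{i+1}^1$ to $-2K_i=-2K_{i+1}-2$ and removes its three descendants.

Since $g_{i+1}^1$ has been scanned in this pass, it must wait. The rest of the pass scans all of $H$ at potential $-i-1$, and the next pass begins in the state for $i+1$. Thus $k$ passes each scan every vertex and examine every arc of $H$. □

### 5.4 Feasibility Instances

Both lower bounds carry over to the feasibility problem with two negative arcs, provided the first vertex scanned after the added root can be prescribed. The codes of Cherkassky et al. always start with vertex 1.

Add a new vertex, numbered 1, with an arc of very negative length $-B$ to the old root. Once it is scanned, all offers in the executions above are shifted by $-B$ and are negative. In those executions all first scans precede all rescans, so no other vertex is scanned at its initial potential 0. The executions are therefore unchanged apart from the shift.

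## 6. CONCLUDING REMARKS

The passes of RD are needed, and what makes them necessary is subtree disassembly. With disassembly, a small key can hide an arbitrarily large pending improvement, so the largest key no longer measures how far the potentials are from feasible. The guard of LIG ensures that nothing is hidden at the start of a phase.

These are worst-case results, and we have run no experiments. It remains to be seen whether LIG is competitive with RD in practice. It also remains open whether the bound of $O(m\log n)$ scans per vertex is tight.
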